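\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\title{Robust Mean Estimation in Polynomial Time with the Minimax Constant,\\ for Every Outlier Fraction and Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the mean of a distribution on $\R^d$ with covariance at most $\sigma^2I$ after an adversary has replaced a fraction $\alpha<1/2$ of the samples. Known efficient estimators are optimal up to constant factors. We prove that efficiency costs no constant factor. For every $\eta>0$, an algorithm running in time $(nd)^{\mathrm{poly}(1/\eta)}$ comes within a factor $1+\eta$ of the minimax error, for every $\alpha<1/2$ and every $d$. When $\alpha$ is unknown, it matches to the same accuracy any error curve $\alpha\mapsto r(\alpha)$ that an estimator with unlimited time and data can guarantee. A tolerance $\epsilon$ in the outlier fraction requires $O_\eta((d+\log(1/\delta))/\epsilon)$ samples at confidence $1-\delta$. The proof converts solutions of a semidefinite relaxation of an outlier indicator program into statistical lower bounds. We also show that the dimension-free minimax squared error is $\sigma^2\big(\frac1{1-2\alpha}-\frac12+o(1)\big)$ as $\alpha\to1/2$.
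\end{abstract}

\section{Introduction}

A small fraction of outliers can move a sample mean arbitrarily far, and the simplest remedies have errors that grow with the dimension. Efficient high-dimensional estimators originate in \cite{DKK16,LRV}. For distributions with covariance at most $\sigma^2I$ and a small outlier fraction $\alpha$, the optimal order of error $\sigma\sqrt\alpha$ was reached in \cite{DKK17,SCV}.

Liu, Deshmukh and Veeravalli \cite{LDV} proposed an estimator that does not use $\alpha$. It minimizes the $\ell_0$-norm of an outlier indicator vector subject to a second moment constraint. Their main theorem assumes $\alpha+\epsilon<1/3$ and $n=\Omega(d\log d/\epsilon)$. It states that with probability $0.95$ a global minimizer is within $(4+3c_1)\sigma\sqrt{\alpha+\epsilon}$ of the inlier average, where $c_1^2\ge3/2$. A sequel \cite{DLV} extends the guarantee to outlier fractions up to $1/2$, and gives an efficient algorithm for fractions below $1-1/\sqrt2$.

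The order of the error is now well understood. Efficient estimators have sub-Gaussian deviations \cite{DKP,ORT} and breakdown point $1/2$ \cite{ZJS}, and knowledge of $\alpha$ can be traded for a constant factor \cite{JOR}. Chen, Sridharan and Steurer \cite{CSS} obtained the optimal order for every known $\alpha<1/2$ with a sum-of-squares program. The contamination term in their proof is $\sigma\sqrt{8\alpha/(1-2\alpha)}$.

Less is known about the error itself. Gupta, Hopkins and Price \cite{GHP} showed that the large-sample minimax error is $(1+O(\alpha))\sigma\sqrt{4\alpha d/(d+1)}$ for small $\alpha$. Their estimator intersects confidence slabs over all directions and takes the center of the smallest enclosing ball. No polynomial-time implementation is given. The constant matters, because the error caused by outliers does not decrease with more data. It is also not evident that the best error can be reached efficiently: for Gaussian inliers there is evidence of a computational gap even in its order \cite{DKS}.

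We show that under bounded covariance there is no gap. Our estimator is a relaxed Chebyshev center, a notion due to Eldar, Beck and Teboulle \cite{EBT}, for a sum-of-squares relaxation of the kind introduced to robust statistics in \cite{HL,KSS}. We do not show that the relaxation is tight on the given data. We show that if its value is large, then there is \emph{another} data set on which every estimator has almost as large an error. This plan is in the spirit of Raghavendra's theorem on constraint satisfaction \cite{Rag}, and it uses the conditioning technique of \cite{BRS,RT}. The new ingredient is the construction of the second data set, in Lemmas \ref{lem:lift} and \ref{lem:round}.

\paragraph{Contributions}
\begin{itemize}
\item We characterize the error curves that can be guaranteed without knowing $\alpha$, and attain each of them to within $1+\eta$ in polynomial time (Theorems \ref{thm:main} and \ref{thm:converse}). The exponent of the running time depends only on $\eta$.
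\item For known $\alpha$, this gives the minimax error to within $1+\eta$, for all $\alpha<1/2$ and all $d$. For unknown $\alpha$, it gives an explicit bound that is asymptotically sharp in high dimension at both ends of the range of $\alpha$ (Corollary \ref{cor:main}).
\item We determine the dimension-free minimax squared error near the breakdown point up to an additive term that tends to zero (Theorem \ref{thm:half}).
\end{itemize}

\section{Objective function}

Vector norms are Euclidean, and $C$ denotes absolute constants. For a random vector, $\Var(x)=\E\|x-\E x\|^2$. A \emph{level} is a number $a\in(0,1/2)$, and we always write
\[
\beta=1-a,\qquad \gamma=1-2a .
\]
Given a finitely supported distribution $Q=\sum_iQ_i\delta_{y_i}$, whose points may repeat, we write $\av f_i=\sum_iQ_if_i$.

\begin{definition}
An \emph{$\alpha$-corrupted sample} from $P$ is obtained by drawing $n$ independent points from $P$ and letting an adversary, who sees them all, replace at most $\alpha n$ of them.
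\end{definition}

\begin{definition}
Let $F_a(Q)$ be the set of means of distributions $P$ with covariance at most $I$ and $\TV(P,Q)\le a$. A nondecreasing function $r:(0,1/2)\to(0,\infty]$ is \emph{attainable in dimension $d$} if, for every finitely supported $Q$ on $\R^d$, there is a point $z$ with
\[
\|z-x\|\le r(a)\qquad\text{for all levels $a$ and all }x\in F_a(Q).
\]
Let $R_d(a)$ be the supremum over such $Q$ of the radius of the smallest ball containing $F_a(Q)$, and let $R(a)=\sup_dR_d(a)$.
\end{definition}

The theorems below show that the attainable functions are exactly the error curves that can be guaranteed in the large-sample limit, up to their values at jumps. In particular, $\sigma R_d(\alpha)$ is the minimax error for known $\alpha$.

The usual two-point example gives a first lower bound. Put $X=(2a\gamma)^{-1/2}$ and $Q=a\delta_{-X}+\gamma\delta_0+a\delta_X$. The distributions $\gamma\delta_0+2a\delta_{\pm X}$ have variance $1$ and are at distance $a$ from $Q$. Hence every $r$ attainable in dimension $d$ satisfies
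\begin{equation}\label{eq:two}
r(a)^2\ge R_d(a)^2\ge 2a/\gamma .
\end{equation}

As in \cite{LDV}, we describe candidate means through an outlier indicator vector $h$. It is convenient to use $w_i=1-h_i$. Consider the following constraints on $(w,x)$:
\begin{equation}\label{eq:C}
\begin{gathered}
0\le w_i\le1,\qquad \av w_i=\beta,\\
\av w_i\big(b+\ip{u}{y_i-x}\big)^2\le b^2+\|u\|^2\quad\text{for all }b\in\R,\ u\in\R^d .
\end{gathered}
\end{equation}
The case $b=0$ is the second moment constraint of \cite{LDV}. Allowing $b\ne0$ accounts exactly for the points that the adversary deleted.

\begin{lemma}\label{lem:C}
A point $x$ lies in $F_a(Q)$ if and only if \eqref{eq:C} holds for some $w$. The same is true if $\av w_i=\beta$ is relaxed to $\av w_i\ge\beta$.
\end{lemma}
\begin{proof}
Scaling $w$ down preserves the inequalities, which gives the second claim. If $P$ witnesses $x\in F_a(Q)$, define $w$ by $wQ=\min(P,Q)$. Then $\av w_i\ge\beta$, and the last inequality of \eqref{eq:C} is inherited from $P$.

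Conversely, put $f=\av w_i(y_i-x)$ and $P=wQ+a\delta_{x-f/a}$. This distribution has mean $x$, and $\TV(P,Q)\le a$. The variance of $\ip u{\cdot}$ under $P$ is $\av w_i\ip u{y_i-x}^2+\ip uf^2/a$. Taking $b=\ip uf/a$ in \eqref{eq:C} bounds this by $\|u\|^2$.
\end{proof}

Thus the ideal objective for a target curve $r$ is
\begin{equation}\label{eq:obj}
\min_z\ \max\big\{\|x-z\|^2-r(a)^2:\ (w,x)\text{ satisfies \eqref{eq:C} at level }a\big\}.
\end{equation}
The inner problem is nonconvex. Our main theorem says that its worst-case guarantee can nevertheless be obtained in polynomial time.

\begin{theorem}\label{thm:main}
Let $r$ be attainable in dimension $d$, and let $\eta\in(0,1)$. There is an algorithm that takes the data, $\sigma$, $\eta$ and the values $r(j/n)$, runs in time $(nd)^{\mathrm{poly}(1/\eta)}$, and has the following guarantee. Let $P$ have mean $x^*$ and covariance at most $\sigma^2I$. Let $\epsilon,\delta\in(0,1/2)$ and
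\[
n\ge C\eta^{-6}\,\frac{d+\log(1/\delta)}{\epsilon}.
\]
With probability at least $1-\delta$ over the clean sample, for every $0\le\alpha<1/2-\epsilon$ and every $\alpha$-corruption, the output satisfies
\[
\|\hat x-x^*\|\le(1+\eta)\,\sigma\,r(\alpha+\epsilon).
\]
\end{theorem}
\begin{proof}
We combine the deterministic guarantee for Algorithm 1 (Theorem \ref{thm:det}) with a sampling bound (Lemma \ref{lem:sample} in the Appendix). It suffices to obtain the factor $1+11\eta$ for $\eta\le1/2$. We may assume $r(\alpha+\epsilon)<\infty$.

Apply Lemma \ref{lem:sample} with $\epsilon'=\eta^2\epsilon/100$ to the centered clean sample divided by $\sigma$. Normalizing the weights gives a distribution $P'$ within total variation $\epsilon'$ of the clean empirical distribution. Its covariance is at most $\frac{1+\eta}{1-\epsilon'}\sigma^2I\preceq(1+\eta)^2\sigma^2I$. By \eqref{eq:two}, its mean $x'$ satisfies
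\[
\|x'-x^*\|\le10\sigma\sqrt{\epsilon'}=\eta\sigma\sqrt\epsilon\le\eta\sigma r(\alpha+\epsilon).
\]
Let $Q$ be the empirical distribution of the corrupted data divided by $(1+\eta)\sigma$, and put $a=\lceil(\alpha+\epsilon')n\rceil/n$. Then $x'/((1+\eta)\sigma)\in F_a(Q)$ and $a+1/n\le\alpha+\epsilon$. Theorem \ref{thm:det} gives $\|\hat x-x'\|\le(1+\eta)(1+6\eta)\sigma r(\alpha+\epsilon)$. Adding the two bounds completes the proof.
\end{proof}

The hypothesis on $r$ cannot be weakened, even with unlimited computation.

\begin{theorem}\label{thm:converse}
Suppose that a nondecreasing $r$ is not attainable in dimension $d$. Then there is $\eta>0$ such that the following holds for all large $n$. For every estimator, there are $\alpha<1/2$, a distribution with covariance at most $I$, and an $\alpha$-corruption under which the error exceeds $(1+\eta)r(\alpha)$ with probability at least $1/(2d+2)$.
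\end{theorem}
\begin{proof}
For some $Q$, the closed balls $B(x,r(a))$ with $x\in F_a(Q)$ and $r(a)<\infty$ have no common point. By Helly's theorem, at most $d+1$ of them already have none. Call these $B(x_j,r(a_j))$, and let $P_j$ witness $x_j\in F_{a_j}(Q)$.

Mix $Q$ and each $P_j$ with mass $\kappa$ at the origin, and divide all points by $(1+\kappa\max_j\|x_j\|^2)^{1/2}$. The resulting $P_j'$ have covariance at most $I$ and satisfy $\TV(P'_j,Q')\le(1-\kappa)a_j$. Their means $x_j'$ tend to $x_j$ as $\kappa\to0$. So for small $\kappa,\eta>0$, the balls $B(x'_j,(1+\eta)r(a_j))$ have no common point.

On $n$ independent draws from $Q'$, the estimator therefore misses one of these balls, say the $j$th, with probability at least $1/(d+1)$. By a maximal coupling, an adversary with budget $a_jn$ turns a sample from $P'_j$ into a sample from $Q'$, except with probability $o(1)$.
\end{proof}

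Lemma \ref{lem:base} below shows that the following curve is attainable in every dimension:
\begin{equation}\label{eq:r0}
r_0(a)=\sqrt{\frac a{1-a}}\left(1+\frac1{\sqrt{1-2a}}\right)\le\sqrt{\frac{4a}{\gamma}} .
\end{equation}
The inequality follows from $(1+\sqrt\gamma)^2\le2(1+\gamma)=4\beta$.

\begin{corollary}\label{cor:main}
With the sample size, probability and running time of Theorem \ref{thm:main}:
\begin{enumerate}
\item[(a)] Given $\alpha+\epsilon<1/2$, one can achieve error $(1+\eta)\sigma R_d(\alpha+\epsilon)$ without being given the value of $R_d$. If $\epsilon\le\eta\alpha(1-2\alpha)/C$, this is at most $(1+\eta)^2\sigma R_d(\alpha)$.
\item[(b)] Without knowing $\alpha$, $\epsilon$ or $\delta$, one can achieve error $(1+\eta)\sigma r_0(\alpha+\epsilon)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (b) is the case $r=r_0$. For (a), let $r$ equal $R_d(\alpha+\epsilon)$ on $(0,\alpha+\epsilon]$ and $\infty$ elsewhere. This step function is attainable because $F_a(Q)$ increases with $a$. The minimizers in Algorithm 1 do not depend on the height of the step.

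For the last claim, suppose that the smallest ball containing $F_a(Q)$ is $B(0,\varrho)$. Mixing with mass $\kappa$ at $0$ multiplies total variation distances and means by $1-\kappa$. It leaves the covariances at most $(1-\kappa)(1+\kappa\varrho^2)I$. Rescaling and taking the supremum over $Q$ gives
\[
R_d((1-\kappa)a)^2\ge\frac{(1-\kappa)R_d(a)^2}{1+\kappa R_d(a)^2}.
\]
Take $a=\alpha+\epsilon$ and $\kappa=\epsilon/a$, and use $R_d(a)^2\le r_0(a)^2\le2/(1-2a)$.
\end{proof}

\begin{remark}
Theorem \ref{thm:converse}, applied to a step function, shows that $R_d(\alpha)$ in part (a) cannot be replaced by any smaller number. The curve $r_0$ in part (b) is smaller than the contamination term of \cite{CSS} by a factor of at least $\sqrt2$, and this factor tends to $2$ as $\alpha\to1/2$. On the range $a<1/3$ treated in \cite{LDV}, we have $r_0(a)<3.5\sqrt a$, while $4+3c_1>7.6$.
\end{remark}

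\section{Algorithm}

We first relax \eqref{eq:obj} and state the algorithm. We then give a low-degree bound, the construction of lower bounds from the relaxation, and the proof of the deterministic guarantee.

\subsection{General framework}

Let $m=\av(w_iy_i)/\beta$, which is linear in $w$, and let $\Lambda=1+\max_i\|y_i\|$. For $k\ge6$, let $\K_k(a)$ be the set of linear functionals $L$ on polynomials in $(w,x)$ of degree at most $k$ such that $L1=1$ and
\begin{gather}
L[\Pi q^2]\ge0,\qquad L[\Pi q^2(\Lambda^2-\|x\|^2)]\ge0,\qquad L[q(\av w_i-\beta)]=0,\label{eq:K1}\\
L\Big[\Pi\Big(b^2+\|u\|^2-\av w_i(b+\ip u{y_i-x})^2\Big)\Big]\ge0.\label{eq:K2}
\end{gather}
Here $\Pi$ ranges over products of factors $w_i$ and $1-w_i$, including the empty product. The symbols $q$, $b$ and the entries of $u$ range over polynomials. Each condition is imposed whenever its formal degree is at most $k$. For \eqref{eq:K2}, this degree is $\deg\Pi+2\max(\deg b,\deg u)+3$.

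These are semidefinite constraints. Evaluation at a solution of \eqref{eq:C} belongs to $\K_k(a)$, because the first step of the proof of Lemma \ref{lem:base} gives $\|x-m\|\le1$. The constraint involving $\Lambda$ serves only to make $\K_k(a)$ compact for even $k$. Indeed, \eqref{eq:K1} bounds $L$ on squared monomials by induction on the degree, and Cauchy--Schwarz then bounds it on all monomials.

We write $\Cov_L(f,g)=L[fg]-Lf\,Lg$. If $p_i=Lw_i$, then $\Cov_L(w_i,w_i)\le p_i(1-p_i)$. If $p_i\in\{0,1\}$, then $\Cov_L(w_i,f)=0$ whenever $\deg f\le2$, by Cauchy--Schwarz for $L[w_i\,\cdot]$ or $L[(1-w_i)\,\cdot]$.

\begin{center}
\begin{tabular}{p{0.92\linewidth}}
\toprule
\textbf{Algorithm 1} Robust mean estimation by a relaxed Chebyshev center\\
\midrule
\textbf{Input:} $y_1,\dots,y_n$, $\sigma$, $\eta\in(0,1/2]$, and the values $r(j/n)$.\\
\textbf{Initialize:} Divide the data by $(1+\eta)\sigma$, and let $Q$ be their empirical distribution. Let $\A=\{j/n:1\le j<n/2,\ r(j/n)<\infty\}$. Let $k$ be the least even integer with $k\ge6+4\cdot26^4\eta^{-44}$.\\[3pt]
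\textbf{If $d\ge1/\eta$:} Let $\hat z$ minimize $\max\{L\|x-z\|^2-(1+6\eta)^2r(a)^2: a\in\A,\ L\in\K_k(a)\}$.\\[3pt]
\textbf{If $d<1/\eta$:} Compute the point $z_0$ of Lemma \ref{lem:base} and an $(\eta/n)$-net $\mathcal N$ of $B(z_0,\sqrt{2n})$. Let $\hat z$ minimize $\max\{\|g-z\|^2-r(a)^2: a\in\A,\ g\in\mathcal N\cap F_a(Q)\}$.\\[3pt]
\textbf{Output:} $\hat x=(1+\eta)\sigma\hat z$, with $\hat z=0$ if the maximum is over an empty set.\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:det}
Let $r$ be attainable in dimension $d$. On every input, for every level $a=j/n$ with $a+1/n<1/2$ and every $x\in F_a(Q)$,
\[
\|\hat z-x\|\le(1+6\eta)\,r(a+1/n).
\]
\end{theorem}

The proof is completed in Section \ref{sec:proof}. We will repeatedly use the following standard property of centers.

\begin{lemma}\label{lem:center}
Let $\xi$ denote $x$ or $m$. Let $f(z)=\max\{L\|\xi-z\|^2-\vartheta\}$, where $(L,\vartheta)$ ranges over a nonempty compact family of functionals as above paired with real numbers. Then $f$ has a unique minimizer $z$. It is a finite convex combination of points $L\xi$ for which $(L,\vartheta)$ attains the maximum at $z$.
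\end{lemma}
\begin{proof}
The function $f(z)-\|z\|^2$ is convex, which gives existence and uniqueness. If $z$ were outside the convex hull of these points, some direction $e$ would satisfy $\ip e{L\xi-z}>0$ on the compact set of maximizers. A small step along $e$ would then decrease $f$.
\end{proof}

\subsection{A bound at degree six}

\begin{lemma}\label{lem:base}
For every $Q$ and every finite set of levels $\A$, there is a point $z_0$ such that
\[
L\|x-z_0\|^2\le r_0(a)^2\qquad\text{for all }a\in\A,\ L\in\K_6(a).
\]
Consequently, $r_0$ is attainable in every dimension.
\end{lemma}
\begin{proof}
Put $u=m-x$ and $\phi=L\|u\|^2$. For a constant $b$, modulo the constraint $\av w_i=\beta$,
\[
\av w_i(b+\ip u{y_i-x})^2=\av w_i\ip u{y_i-m}^2+\beta(b+\|u\|^2)^2 .
\]
Thus \eqref{eq:K2} gives $\beta(b+\phi)^2\le b^2+\phi$. Taking $b=\beta\phi/a$ yields $L\|x-m\|^2\le a/\beta$. By the triangle inequality, it remains to find $z_0$ with $L\|m-z_0\|^2\le a/(\beta\gamma)$ for all $a$ and $L$.

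Let $z_0$ minimize $\max_{a,L}\{L\|m-z\|^2-a/(\beta\gamma)\}$, and take it as the origin. Suppose that the minimum is positive. Lemma \ref{lem:center} gives a finitely supported random pair $(a,L)$ such that $q:=\beta L\|m\|^2>a/\gamma$ always, and $\E Lm=0$. After reweighting the probabilities in proportion to $1/\beta$, we have instead $\E[\beta Lm]=0$. Put
\[
\bar a=\E a,\qquad p_i=\E Lw_i,\qquad M=\E\big[\beta^2L[mm^\top]\big],\qquad U=\tr M=\E[\beta q]>0 .
\]
For a constant unit vector $e$, \eqref{eq:K2} with $b=0$ gives
\[
L\av w_i\ip e{y_i}^2=L\big[\av w_i\ip e{y_i-x}^2-\beta\ip e{m-x}^2+\beta\ip em^2\big]\le1+q .
\]
Hence $\av p_iy_iy_i^\top\preceq(1+\E q)I$. Using $\E[\beta Lm]=0$ and then Cauchy--Schwarz twice,
\[
U=\av\E L\big[(w_i-p_i)\beta\ip{y_i}m\big]\le\av\sqrt{p_i(1-p_i)\,y_i^\top My_i}\le\sqrt{\bar a\,U(1+\E q)} .
\]
This says that $\E[(\beta-\bar a)q]\le\bar a$. On the other hand, $\beta-\bar a=\gamma+a-\bar a$ is positive, so
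\[
\E[(\beta-\bar a)q]>\E\big[(\gamma+a-\bar a)a/\gamma\big]=\bar a+\Cov(a,a/\gamma)\ge\bar a ,
\]
because $a/\gamma$ increases with $a$. This contradiction proves the first claim. It follows that any finitely many of the balls $B(x,r_0(a))$ with $x\in F_a(Q)$ intersect. By compactness, they all do.
\end{proof}

\subsection{From the relaxation to a statistical lower bound}

We first show that an attainable curve bounds the variance of any distribution on candidate means, even in a different dimension. The argument is the sampling method of Maurey.

\begin{lemma}\label{lem:var}
Let $r$ be attainable in dimension $d$, and let $Q'$ be finitely supported in any Euclidean space. If $(a,x)$ is a finitely supported random pair with $x\in F_a(Q')$, then
\[
\Var(x)\le(1+1/d)\,\E r(a)^2 .
\]
\end{lemma}
\begin{proof}
Draw $d+1$ independent copies $(a_j,x_j)$. Project orthogonally onto the affine hull of the $x_j$, and embed this hull isometrically in $\R^d$. This preserves the covariance bounds and does not increase total variation. So some $z$ satisfies $\|z-x_j\|\le r(a_j)$ for all $j$. The empirical variance of the $x_j$ is therefore at most the average of the $r(a_j)^2$. Its expectation is $\frac d{d+1}\Var(x)$.
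\end{proof}

The next lemma builds many candidate means from one fractional vector $p$. Each candidate keeps point $i$ at random with probability $p_i$, and receives a new coordinate that records this choice.

Define a \emph{state} over $Q$ to be a tuple $\omega=(p,t,\bar x,s)$. Here $p_i\in[0,1]$, $t_i\in\R$, $\bar x$ is a point and $s\in\R$. We require that $t_i=0$ whenever $p_i\in\{0,1\}$, and that $a=1-\av p_i$ be a level. Put $\nu_i=t_i^2p_i/(1-p_i)$, with $\nu_i=0$ if $p_i=1$.

\begin{lemma}\label{lem:lift}
Let $\rho>0$. Suppose that all members $\omega,\omega'$ of a finite family of states, including $\omega=\omega'$, satisfy
\begin{align}
\av p_i\big(b+\ip u{y_i-\bar x}+c(t_i-s)\big)^2&\le b^2+\rho^2(\|u\|^2+c^2)\quad\text{for all }b,u,c,\label{eq:L1}\\
\av p'_i\nu_i&\le\rho^2 .\label{eq:L2}
\end{align}
Then for every distribution on the family, every $d$, and every $r$ attainable in dimension $d$,
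\[
\Var(\bar x)+\E s^2\le\rho^2(1+1/d)\,\E r(a)^2 .
\]
\end{lemma}
\begin{proof}
Fix an integer $N$. Draw $i$ with probability $Q_i$. Given $i$, draw independent bits $W_{\omega j}$ with mean $p_{\omega,i}$, one for each state $\omega$ and each $j\le N$. Put
\[
Z_{\omega j}=t_{\omega,i}\,\frac{W_{\omega j}-p_{\omega,i}}{1-p_{\omega,i}},
\]
or $Z_{\omega j}=0$ if $p_{\omega,i}=1$. Given $i$, these variables are independent, with mean $0$ and variance $\nu_{\omega,i}$. Moreover, $Z_{\omega j}=t_{\omega,i}$ when $W_{\omega j}=1$.

Let $Y=(y_i,Z)$ and $\mu_{\omega j}=(\bar x_\omega,s_\omega e_{\omega j})$, where $e_{\omega j}$ is a coordinate vector. For a vector $U=(u,(c_{\omega'j'}))$, conditional independence gives
\begin{align*}
\E\,W_{\omega j}\big(b+\ip U{Y-\mu_{\omega j}}\big)^2
={}&\av p_{\omega,i}\big(b+\ip u{y_i-\bar x_\omega}+c_{\omega j}(t_{\omega,i}-s_\omega)\big)^2\\
&+\sum_{(\omega',j')\ne(\omega,j)}c_{\omega'j'}^2\av p_{\omega,i}\nu_{\omega',i}
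\ \le\ b^2+\rho^2\|U\|^2 .
\end{align*}
Let $Q'$ be the law of $Y/\rho$. By Lemma \ref{lem:C} with the weights $W_{\omega j}$, we have $\mu_{\omega j}/\rho\in F_{a_\omega}(Q')$. When $j$ is uniform and independent of $\omega$,
\[
\Var(\mu_{\omega j})\ge\Var(\bar x)+(1-1/N)\E s^2 .
\]
Apply Lemma \ref{lem:var} and let $N\to\infty$.
\end{proof}

For example, take $Q=\delta_0$ and the single state $p=\beta$, $t=\sqrt a/\beta$, $\bar x=0$, $s=t+\sqrt{a/\beta}$. With $\rho=1$, condition \eqref{eq:L1} is Cauchy--Schwarz and \eqref{eq:L2} is an equality. Therefore every $r$ attainable in dimension $d$ satisfies
\begin{equation}\label{eq:diffuse}
\sqrt{1+1/d}\;r(a)\ge\sqrt{a/\beta}\,\big(1+\beta^{-1/2}\big)\ge\sqrt{\gamma/\beta}\;r_0(a).
\end{equation}

We now show that every solution of the relaxation decomposes, up to a small loss, into states that satisfy \eqref{eq:L1} and \eqref{eq:L2} with $\rho$ close to $1$.

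\begin{lemma}\label{lem:round}
Let $r$ be attainable in dimension $d$. Let $\A$ be a finite set of levels on which $r<\infty$ and $r_0\le D$. Let $\tau\in(0,1)$, and let $k\ge6+2D^2\tau^{-4}$ be even. Then there is a point $z$ such that
\[
L\|x-z\|^2\le(1+1/d)\,r(a)^2+13\tau D^2\qquad\text{for all }a\in\A,\ L\in\K_k(a).
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:center}, it suffices to prove that every finitely supported random pair $(a,L)$, with $a\in\A$ and $L\in\K_k(a)$, satisfies
\begin{equation}\label{eq:goal}
V:=\min_z\E L\|x-z\|^2\le(1+1/d)\,\E r(a)^2+13\tau D^2 .
\end{equation}
Take the point $z_0$ of Lemma \ref{lem:base} as the origin. Then $L\|x\|^2\le D^2$ and $\|Lx\|\le D$ for every $L\in\K_j(a)$ with $j\ge6$ and $a\in\A$.

\emph{Step 1: conditioning.} Let $\Phi=(x,\|x\|^2/D)$, so that $\|L\Phi\|^2\le2D^2$. With $p_i=Lw_i$, define
\[
\Delta(L)^2=\av\frac{\|\Cov_L(w_i,\Phi)\|^2}{p_i(1-p_i)},
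\]
where terms with $p_i\in\{0,1\}$ are zero. Consider the following random update. Draw $i$ with probability $Q_i$. If $0<p_i<1$, replace $L$ by $L[w_i\,\cdot]/p_i$ with probability $p_i$, and by $L[(1-w_i)\,\cdot]/(1-p_i)$ with the remaining probability. Otherwise keep $L$.

The update maps $\K_j(a)$ into $\K_{j-1}(a)$ and preserves $L$ in expectation. The increment of $L\Phi$ has conditional mean square $\Delta(L)^2$. Over $k-6$ updates, $L\Phi$ is a martingale with squared norm at most $2D^2$. So after some fixed number of updates, less than $k-6$,
\[
\E\Delta(L)^2\le\frac{2D^2}{k-6}\le\tau^4 .
\]
Replace $(a,L)$ by the pair obtained at that time. Neither side of \eqref{eq:goal} changes. Call a pair \emph{good} if $\Delta(L)\le\tau^{3/2}$. By Markov's inequality, the good pairs have probability at least $1-\tau$.

\emph{Step 2: the states.} For a good pair, let $p_i=Lw_i$ and $\bar x=Lx$. If $L\|x-\bar x\|^2\ge\tau D^2$, put
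\[
s=\sqrt{L\|x-\bar x\|^2},\qquad v=(x-\bar x)/s .
\]
Otherwise put $s=0$ and $v=0$. In both cases, $v$ is a vector of polynomials of degree at most one with $Lv=0$, $L\|v\|^2\le1$ and $L\ip xv=s$. Define $t_i$ by
\begin{equation}\label{eq:t}
p_it_i=\Cov_L(w_i,\ip{y_i-x}v)=L[w_i\ip{y_i-x}v]+p_is,
\end{equation}
with $t_i=0$ if $p_i=0$. Then $(p,t,\bar x,s)$ is a state at level $a$.

\emph{Step 3: condition \eqref{eq:L1}.} Fix constants $b,u,c$, and let $H^2=\|u\|^2+c^2$. Since $Lv=0$, we have $L\|u+cv\|^2\le H^2$. For $p_i>0$, define
\[
G_i=\frac{L[w_i\ip{u+cv}{y_i-x}]}{p_i},\qquad E_i=\frac{\Cov_L(w_i,\ip ux)}{p_i}.
\]
By \eqref{eq:t}, $G_i+E_i=\ip u{y_i-\bar x}+c(t_i-s)$. Cauchy--Schwarz, followed by \eqref{eq:K2} with the polynomial vector $u+cv$, gives
\[
\av p_i(b+G_i)^2\le L\av w_i\big(b+\ip{u+cv}{y_i-x}\big)^2\le b^2+H^2 .
\]
In particular, $\av p_iG_i^2\le H^2$. We also have $\av p_iE_i^2\le\Delta(L)^2H^2\le\tau^2H^2$. Finally, $\av p_iE_i=0$, because $\av w_i$ is constrained to be constant. Therefore
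\begin{equation}\label{eq:own}
\av p_i(b+G_i+E_i)^2\le b^2+H^2+2\av p_iG_iE_i+\av p_iE_i^2\le b^2+(1+\tau)^2H^2 .
\end{equation}

\emph{Step 4: condition \eqref{eq:L2}.} Let $(p',t',\bar x',s')$ be the state of any good pair. If $s=0$, then $\nu=0$. So assume $s\ge\sqrt\tau D$. For $0<p_i<1$, write $y_i-x=(y_i-\bar x')-(x-\bar x')$ in \eqref{eq:t}, and apply Cauchy--Schwarz to the first part:
\begin{equation}\label{eq:nu}
\sqrt{\nu_i}=\frac{|p_it_i|}{\sqrt{p_i(1-p_i)}}\le\sqrt{L\ip{y_i-\bar x'}v^2}+\frac{|\Cov_L(w_i,\ip{x-\bar x'}v)|}{\sqrt{p_i(1-p_i)}} .
\end{equation}
We bound both terms in the seminorm $f\mapsto(\av p_i'f_i^2)^{1/2}$. By \eqref{eq:own} for the primed state,
\[
S'=\av p'_i(y_i-\bar x')(y_i-\bar x')^\top\preceq(1+\tau)^2I .
\]
So the first term has seminorm at most $(\tr(S'L[vv^\top]))^{1/2}\le1+\tau$. Next,
\[
s\ip{x-\bar x'}v=\|x\|^2-\ip{\bar x+\bar x'}x+\text{constant}
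\]
is an affine function of $\Phi$ whose coefficient vector has norm at most $3D$. Since $p_i'\le1$, the second term of \eqref{eq:nu} has seminorm at most $3D\Delta(L)/s\le3\tau$. Thus \eqref{eq:L1} and \eqref{eq:L2} hold with $\rho=1+4\tau$.

\emph{Step 5: conclusion.} Let a subscript $g$ denote conditioning on a good pair. We have $\Var_g(\bar x)+\E_gs^2\le D^2$ and $\rho^{-2}\ge1-8\tau$. Lemma \ref{lem:lift} therefore gives
\[
\Var_g(\bar x)+\E_gs^2\le(1+1/d)\,\E_gr(a)^2+8\tau D^2 .
\]
Take $z=\E_g\bar x$. By the definition of $s$, the quantity $\E_gL\|x-z\|^2$ exceeds the left side by at most $\tau D^2$. The remaining pairs have probability at most $\tau$ and satisfy $L\|x-z\|^2\le4D^2$. Averaging proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}\label{sec:proof}

Lemma \ref{lem:round} has an additive error, and its degree grows as $a\to1/2$. We remove both defects using Lemma \ref{lem:base}, which is nearly sharp at the two ends of the range.

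\emph{The case $d\ge1/\eta$.} Discard the levels for which $\K_k(a)$ is empty, and put
\[
\varrho(z,a)=\max_{L\in\K_k(a)}\sqrt{L\|x-z\|^2}.
\]
This function is $1$-Lipschitz in $z$, and $\|z-z'\|\le\varrho(z,a)+\varrho(z',a)$. It suffices to find one point with $\varrho(\cdot,a)\le(1+6\eta)r(a)$ for all $a\in\A$. Then $\hat z$ has the same property, and the theorem follows from Lemma \ref{lem:C}.

Lemma \ref{lem:base} gives $z_0$ with $\varrho(z_0,a)\le r_0(a)$. Call $a\in\A$ \emph{hard} if $r_0(a)>(1+\eta)r(a)$. If no level is hard, then $z_0$ is the required point. So assume that some level is hard.

If $a\le\eta/2$, then $\beta/\gamma\le1+\eta$, and \eqref{eq:diffuse} shows that $a$ is not hard. If $\gamma\le\eta^2$, then \eqref{eq:two} gives $r_0(a)/r(a)\le(1+\sqrt\gamma)/\sqrt{2\beta}\le1+\eta$, and again $a$ is not hard. By \eqref{eq:two} and \eqref{eq:r0}, every hard level therefore satisfies
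\begin{equation}\label{eq:hard}
\gamma>\eta^2,\qquad \eta\le r(a)\le r_0(a)\le\sqrt2/\eta .
\end{equation}

Apply Lemma \ref{lem:round} to $\A'=\{a\in\A:\gamma\ge\eta^4\}$, with $D^2=2\eta^{-4}$ and $\tau=\eta^{10}/26$. This gives a point $z$ with
\[
\varrho(z,a)\le(1+\eta)r(a)+\eta^3\qquad(a\in\A').
\]
Comparing $z$ and $z_0$ at a hard level gives $\|z-z_0\|\le2\sqrt2/\eta+\eta^3\le3/\eta$. A level $a\in\A\setminus\A'$ is not hard, and it has $r(a)\ge\frac34\eta^{-2}$ by \eqref{eq:two}. For such a level,
\[
\varrho(z,a)\le(1+\eta)r(a)+3/\eta\le(1+5\eta)r(a).
\]
Hence, if $r\ge\eta^2$ on $\A'$, then $z$ is the required point.

Otherwise, some $a'\in\A'$ has $r(a')<\eta^2$. By \eqref{eq:two} and \eqref{eq:r0}, $r_0\le\sqrt2\,r$. Comparing $z$ and $z_0$ at $a'$ now gives $\|z-z_0\|\le4\eta^2$. At every hard level, \eqref{eq:hard} yields
\[
\varrho(z_0,a)\le(1+\eta)r(a)+\eta^3+4\eta^2\le(1+6\eta)r(a).
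\]
So $z_0$ is the required point.

\emph{The case $d<1/\eta$.} We may assume $r(a+1/n)<\infty$. Since $r$ is attainable, the objective value at $\hat z$ is at most $0$. Let $x\in F_a(Q)$. As $\gamma\ge1/n$, we have $\|x-z_0\|\le r_0(a)\le\sqrt{2n}$. So some $g\in\mathcal N$ is within $\eta/n$ of $x$. The weights for $x$ in \eqref{eq:C} satisfy
\[
\av w_i(b+\ip u{y_i-g})^2\le(b+\ip u{x-g})^2+\|u\|^2\le(1+\eta/n)^2(b^2+\|u\|^2).
\]
Dividing $w$ by $(1+\eta/n)^2$ loses mass at most $1/n$, so $g\in F_{a+1/n}(Q)$. Therefore
\[
\|\hat z-x\|\le r(a+1/n)+\eta/n\le(1+\eta)r(a+1/n),
\]
where the last step uses \eqref{eq:two}. \qed

\subsection{Complexity analysis}

By the minimax theorem, the first branch of Algorithm 1 amounts to maximizing the concave function
\[
\E L\|x\|^2-\|\E Lx\|^2-(1+6\eta)^2\,\E r(a)^2
\]
over mixtures of pairs $(a,L)$, and returning $\hat z=\E Lx$. With one unnormalized functional for each level, this is a single semidefinite program of size $(nd)^{O(k)}$. The point $z_0$ is computed in the same way at degree six.

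In the second branch, a grid gives a net with $(nd/\eta)^{O(d)}$ points, where $d<1/\eta$. For fixed $g$, the constraints \eqref{eq:C} are semidefinite in $w$. Both branches therefore take time $(nd)^{\mathrm{poly}(1/\eta)}$. As is customary for sum-of-squares estimators, we count an explicitly bounded semidefinite program as solvable in polynomial time and do not track numerical precision. We have not optimized the exponent, and we make no claim of practicality.

\section{The minimax error near the breakdown point}

By Lemma \ref{lem:center}, the squared radius of the compact set $F_a(Q)$ is the variance of a finitely supported distribution on it. Lemma \ref{lem:var}, applied to a step function, then gives
\[
\tfrac d{d+1}R(a)^2\le R_d(a)^2\le R(a)^2 .
\]
So $R$ describes the error in Corollary \ref{cor:main}(a) in high dimension. For small $a$, \eqref{eq:r0} and \eqref{eq:diffuse} recover the estimate $R(a)^2=4a+O(a^2)$ of \cite{GHP}, which is asymptotically twice the two-point bound. Near $1/2$, the two-point bound $1/\gamma-1$ is off only by an additive constant.

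\begin{theorem}\label{thm:half}
As $a\to1/2$,
\[
R(a)^2=\frac1{1-2a}-\frac12+O\big(\sqrt{1-2a}\big).
\]
\end{theorem}

The proof is in the Appendix. The lower bound combines the two-point example with Lemma \ref{lem:lift}.

\section{Conclusion}

Under a covariance bound, every worst-case error guarantee that is possible in the large-sample limit is possible in polynomial time, up to a factor $1+\eta$. This holds in every dimension and for every outlier fraction below $1/2$, whether or not the fraction is known. The proof does not need the value of the minimax error, and we have not found a closed form for it on the whole range. We have also not determined whether the curve $R_d$ is itself attainable, that is, whether ignorance of $\alpha$ has any statistical cost. By \eqref{eq:two} and \eqref{eq:r0}, that cost is at most a factor $\sqrt2$. By Theorem \ref{thm:main}, it is the same for efficient and unrestricted estimators.

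\section{Appendix}

\subsection{The sampling bound}

The proof below follows the minimax and truncation argument of \cite{DKP}, with Gaussian rounding as in \cite{DL}. Bounds without a factor $\log d$ are known up to constants \cite{ORT}. We need the covariance constant to be $1+\eta$, so we round to matrices of rank $O(\eta^{-2})$. In this subsection, $\av$ is the uniform average over $i\le n$.

\begin{lemma}\label{lem:sample}
Let $X_1,\dots,X_n$ be i.i.d.\ in $\R^d$, with mean $0$ and covariance at most $I$. Let $\eta,\epsilon',\delta\in(0,1/2]$ and $n\ge C\eta^{-4}(d+\log(1/\delta))/\epsilon'$. With probability at least $1-\delta$, there is $w\in[0,1]^n$ such that
\[
\av w_i\ge1-\epsilon',\qquad \av w_iX_iX_i^\top\preceq(1+\eta)I,\qquad \|\av w_iX_i\|\le5\sqrt{\epsilon'} .
\]
\end{lemma}
\begin{proof}
We use two published inequalities. The first is vector contraction \cite{Mau}. For a $\lambda$-Lipschitz $\psi:\R^J\to\R$, a class of maps $f=(f_1,\dots,f_J)$, and independent random signs $\varsigma$,
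\[
\E\sup_f\sum_i\varsigma_i\psi(f(X_i))\le\sqrt2\lambda\,\E\sup_f\sum_{i,j}\varsigma_{ij}f_j(X_i).
\]
The second is Talagrand's inequality \cite{Bou}. For a separable class of functions bounded by $B$ and with variance at most $v$, the variable $Z=\sup_f(\av f(X_i)-\E f)$ satisfies $Z\le2\E Z+C(\sqrt{vt/n}+Bt/n)$ with probability at least $1-e^{-t}$.

Let $T=2/\epsilon'$ and $J=\lceil64/\eta^2\rceil$. For $G\in\R^{J\times d}$, put $f_G(y)=\min(\|Gy\|^2,T)$. For a unit vector $u$, let $g_u(y)$ be $\ip uy$ clipped to $[-\sqrt T,\sqrt T]$. If $\|G\|_F\le1$, then $f_G$ has mean at most $1$ and variance at most $T$. The function $g_u$ has variance at most $1$, and $|\E g_u|\le T^{-1/2}$.

The map $z\mapsto\min(\|z\|^2,T)$ is $2\sqrt T$-Lipschitz. By symmetrization and contraction, the values of $\E Z$ for the two classes are at most $C\sqrt{TJd/n}$ and $C\sqrt{d/n}$. So with probability at least $1-\delta$,
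\begin{equation}\label{eq:emp}
\sup_{\|G\|_F\le1}\av f_G(X_i)\le1+\eta/4,\qquad \sup_{\|u\|=1}|\av g_u(X_i)|\le2T^{-1/2}.
\end{equation}

Assume \eqref{eq:emp}, and fix $M\succeq0$ with trace $1$. Let $G$ have independent $N(0,M/J)$ rows. Both $\|G\|_F^2$ and, when defined, $\|Gy\|^2/y^\top My$ have mean $1$ and variance at most $2/J$. Hence
\[
\E_G\max(1,\|G\|_F^2)\le1+\eta/8,\qquad \E_Gf_G(y)\ge(1-\eta/8)\min(y^\top My,T).
\]
By rescaling, \eqref{eq:emp} gives $\av f_G(X_i)\le(1+\eta/4)\max(1,\|G\|_F^2)$ for every $G$. Taking expectations yields $\av\min(X_i^\top MX_i,T)\le1+\eta$. So the weights $w_i=\mathbf 1\{X_i^\top MX_i\le T\}$ satisfy $\av w_i\ge1-\epsilon'$ and $\av w_iX_i^\top MX_i\le1+\eta$. By the minimax theorem, a single $w\in[0,1]^n$ has these two properties for all $M$.

For this $w$ and any unit vector $u$,
\[
|\av w_i\ip u{X_i}|\le|\av g_u(X_i)|+\epsilon'\sqrt T+T^{-1/2}\av w_i\ip u{X_i}^2\le6T^{-1/2}\le5\sqrt{\epsilon'} .\qedhere
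\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:half}}

Throughout, $\gamma$ is sufficiently small.

\emph{Lower bound.} Let $B\in(\gamma,2\gamma)$ solve $B-B^2/4=\gamma$. Put
\[
A=\beta-B,\qquad \ell^2=1/A+1/B,\qquad X^2=\ell^2-1/4 .
\]
Let $Q$ put masses $A,\,1-2A,\,A$ at $-X,\,0,\,X$. Define a state with
\[
p=\Big(0,\frac B{1-2A},1\Big),\qquad t=\Big(0,\frac12,0\Big),
\]
and with $(\bar x,s)$ chosen as follows. Let $m=(AX,B/2)/\beta$, and let $e=(1/2,X)/\ell$. The vector $e$ is a unit normal to the segment from $(X,0)$ to $(0,1/2)$. Consider the planar distribution with mass $A$ at $(X,0)$, mass $B$ at $(0,1/2)$, and mass $a$ at $m+e/\sqrt{a\beta}$. Its variance along the segment is $AB\ell^2/\beta=1$, its variance along $e$ is $1$, and the two coordinates are uncorrelated. Let $(\bar x,s)=m+\sqrt{a/\beta}\,e$ be its mean. Then \eqref{eq:L1} holds with $\rho=1$.

Take the mirror image of this state as a second state. Since $1-2A-B=B-\gamma=B^2/4$, the left side of \eqref{eq:L2} equals $B^2/(4(1-2A-B))=1$ for every pair of states. Give the two states equal probability. Apply Lemma \ref{lem:lift} to the step function of height $R(a)$, and let $d\to\infty$:
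\[
R(a)^2\ge\bar x^2+s^2=\frac1B-1-\frac{A-B}{4\beta}+\sqrt{\frac a\beta}\,\frac X\ell .
\]
Since $1/B=1/\gamma-1/(4-B)$, the right side is $1/\gamma-1/2+O(\gamma)$.

\emph{Upper bound.} We first recall a standard estimate. If two distributions with covariance at most $I$ have means $x,x'$ and both dominate a measure of mass $o$, then
\begin{equation}\label{eq:pair}
\|x-x'\|^2\le4(1/o-1).
\end{equation}
To see this, write $x'-x=\lambda u$ with $\|u\|=1$ and $\lambda>0$. The functions $2/\lambda+\ip u{y-x}$ and $2/\lambda-\ip u{y-x'}$ sum to $4/\lambda+\lambda$. Each has second moment at most $4/\lambda^2+1$ under its own distribution. Hence $o(4/\lambda+\lambda)^2\le4(4/\lambda^2+1)$, which is \eqref{eq:pair}.

Fix $Q$. Write the squared radius of $F_a(Q)$ as $V=\Var(x)$, for a finitely supported random solution $(w,x)$ of \eqref{eq:C}. We may assume $V\ge1/\gamma-1$. The overlap $o(w,w')=\av\min(w_i,w_i')$ of two solutions is at least $\gamma$. Since $\av(w_i+w_i'-1)=\gamma$ and $(w_i+w_i'-1)_+\le\min(w_i,w_i')$,
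\begin{equation}\label{eq:compl}
\av(1-w_i-w'_i)_+\le o(w,w')-\gamma,\qquad \av|1-w_i-w_i'|\le2o(w,w').
\end{equation}

For independent copies, $V=\frac12\E\|x-x'\|^2$. By \eqref{eq:pair}, some two solutions $w^+,w^-$ therefore have overlap at most $2\gamma$. Every solution $w$ satisfies
\[
w_i\le\min(w_i,w_i^+)+\min(w_i,w_i^-)+(1-w_i^+-w_i^-)_+ .
\]
By \eqref{eq:compl}, $w$ has overlap at least $(\beta-\gamma)/2\ge1/5$ with one of $w^\pm$. Assign it to one such class. By \eqref{eq:pair}, the points $x$ in each class form a set of diameter at most $8$.

Let $\pi_\pm$ be the probabilities of the classes, and let $V_\pm=O(1)$ be the variances of $x$ within them. Let $o$ be the overlap of independent draws from the two classes. Then
\begin{equation}\label{eq:split}
V\le4\pi_+\pi_-\,\E(1/o-1)+\pi_+^2V_++\pi_-^2V_- .
\end{equation}
It follows that $4\pi_+\pi_-\E[\gamma/o]\ge1-O(\gamma)$. Both $4\pi_+\pi_-$ and $\E[\gamma/o]$ are at most $1$. Therefore
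\[
\pi_+^2+\pi_-^2=\tfrac12+O(\gamma),\qquad \E o\le\gamma+\E[1-\gamma/o]=O(\gamma).
\]

Now draw $w,w'$ independently from one class and $w''$ from the other. Comparing both $w$ and $w'$ with $1-w''$ in \eqref{eq:compl} gives $\E\av|w_i-w_i'|=O(\gamma)$. The distributions $wQ/\beta$ and $w'Q/\beta$ have covariance at most $2I$. By \eqref{eq:pair}, their means $m,m'$ satisfy
\[
\|m-m'\|^2\le8\Big(\frac\beta{o(w,w')}-1\Big)=\frac{4\av|w_i-w_i'|}{o(w,w')} .
\]
If $o(w,w')<1/4$, then $\av|w_i-w_i'|\ge1/2$, and $\|m-m'\|\le10$ because $\|x-m\|\le1$ for every solution. So in all cases $\|m-m'\|^2\le C\av|w_i-w_i'|$. Hence $m$ has variance $O(\gamma)$ within each class. Using $\|x-m\|\le1$ again gives $V_\pm\le(1+O(\sqrt\gamma))^2$. Substituting in \eqref{eq:split},
\[
V\le\frac1\gamma-1+\frac12+O(\sqrt\gamma).
\]
Taking the supremum over $Q$ and $d$ completes the proof. \qed

\end{document}
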